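# Extremal Copulas of Polynomial Integrands Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preischl [13] approximated sharp bounds on integrals with respect to $d$-copulas by relaxed assignment problems and noted that, for $d\ge3$, the optimizers need not be shuffles of $M$. We ask what extremal copulas can look like and answer this completely for their margins. A nonempty set of $k$-copulas is the set of margins of the minimizers of a rational polynomial if and only if it is described by a computable list of linear inequalities. Degree three, which is optimal, and $O(k)$ variables always suffice. Up to folding each coordinate at $1/2$, the same sets arise from convex quadratic integrands, and also from prescribing one Spearman matrix. In dimension three, there is a polynomial without a computable minimizer, and the vanishing of the sharp bound is undecidable. As an application, finitely many rank correlations can force independence.

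## 1 Introduction

A $d$-copula is the distribution of a random vector whose $d$ components are uniform on $[0,1]$. When the margins of a model are known and the dependence is not, the best and worst cases are governed by the problem
$$\min_{C\in\mathcal C^d}\int_{[0,1]^d} f\,dC,\tag{1}$$
where $\mathcal C^d$ is the set of all $d$-copulas. One would like to know both the bound and the copulas attaining it.

For $d=2$ and integrands that are constant on the squares of a grid, Hofer and Iacò [8] showed that a shuffle of $M$ is optimal. Preischl [13] extended their method to every dimension through the relaxed axial assignment problem. He pointed out that the shuffle structure is lost for $d\ge3$, and suggested treating partial dependence information by side constraints. This leaves two questions. Which structure takes the place of shuffles when $f$ is simple, say a polynomial as in the multivariate Spearman's $\rho$? And how much can finitely many side constraints say about a copula?

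Earlier structural results, surveyed by Pass [11], rest on differential conditions on $f$. Examples of Friesecke [5] and of Gerolin, Kausamo and Rajala [6] show that multi-marginal optimizers need not be induced by maps. For finite problems, Altschuler and Boix-Adserà [1] proved NP-hardness results, and De Loera and Onn [3] showed that every rational polytope is a face of an axial three-way transportation polytope. The latter theorem is the closest predecessor of ours. On the side of rank correlations, every correlation matrix of size $d\le 9$ is a Spearman matrix (Devroye and Letac [4]). This fails for $d\ge12$ (Wang, Wang and Wang [15]) and in fact for $d\ge10$ (Wang and Zhang [16]; see also Phillips [12]).

We show that both questions have the same answer: at the level of margins, convexity and computability are the only restrictions, apart from one symmetry of rank correlations. The statement is modelled on Hochman's simulation theorem for subshifts [7] and on the universality of finitely forcible graphons [2]. The constraints in [2] are nonlinear, whereas here a single linear functional of the copula does all the work.

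## 2 Mathematical Foundations

We identify a copula with its measure and write $\lambda$ for Lebesgue measure. *Uniform* means uniform on $[0,1)$ unless another interval is named. Piecewise affine functions and step functions always have finitely many pieces, rational breakpoints and rational coefficients. Relations between random variables or measurable functions hold almost everywhere. Constants in $O(\cdot)$ are absolute.

**Definition 2.1.** Let $(U_1,\dots,U_d)$ have copula $C$ and let $k\le d$. The *$k$-margin* of $C$ is the copula of $(U_1,\dots,U_k)$. The *folded $k$-margin* is the copula of $(|2U_1-1|,\dots,|2U_k-1|)$. The *Spearman matrix* of $C$ has entries $\rho_{ij}=3\,\mathbb E(2U_i-1)(2U_j-1)$.

**Definition 2.2.** A set $\mathcal K\subset\mathcal C^k$ is *effective* if some algorithm prints a finite or infinite list of inequalities
$$\sum_{l=1}^m a_lC(q_l)\ge a_0,\qquad a_l\in\mathbb Q,\quad q_l\in(\mathbb Q\cap[0,1])^k,\tag{2}$$
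whose solution set in $\mathcal C^k$ is $\mathcal K$.

The set $\mathcal C^k$ is compact, and on it weak convergence is the same as convergence at rational points. By separation, every closed convex subset is therefore cut out by the inequalities (2) that hold strictly on it. Effectivity only adds that a defining list can be generated. A copula $C$ is *computable* if an algorithm approximates its values at rational points to any requested accuracy. In that case $\{C\}$ is effective.

We use the theorem of Davis, Putnam, Robinson and Matiyasevich.

**Theorem 2.3 ([10]).** *From an algorithm listing a set $D\subset\mathbb N_0^2$ one can compute a polynomial $P\in\mathbb Z[n_1,\dots,n_r]$ such that $(n_1,n_2)\in D$ if and only if $P(n)=0$ for some $n_3,\dots,n_r\in\mathbb N_0$.*

Our constructions are written in the following intermediate language.

**Definition 2.4.** A *congruence system* has finitely many $[0,1)$-valued variables, some of which are declared uniform, and finitely many conditions stating that a sum of terms is an integer. A term is either $\pm X$ with $X$ any variable, or $\pm h(U)$ with $U$ declared uniform and $h:[0,1)\to[0,1)$ piecewise affine. The *size* is the number of variables plus the number of terms, where $h(U)$ is counted once for each piece of $h$.

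A *solution* is a joint distribution that satisfies the declarations and the conditions. The system *expresses* a property of the distribution of $(X_1,\dots,X_k)$ if the distributions with this property are exactly those occurring in solutions.

Conjunctions of expressible properties are expressible, and sizes add. Indeed, the auxiliary variables of the different systems can be chosen conditionally independent given the shared ones.

Finally, we recall the discretization of (1). Divide $[0,1)^d$ into cubes $I_i$ of side $1/n$, indexed by $i\in\{1,\dots,n\}^d$.

**Theorem 2.5 ([13, Theorem 3.1 and its proof]).** *The arrays $x_i=nC(I_i)$ with $C\in\mathcal C^d$ are exactly the feasible points of the relaxed assignment problem: $x_i\ge0$ and $\sum_{i:\,i_l=m}x_i=1$ for all $l$ and $m$. Hence (1) is a finite linear program when $f$ is constant on the cubes.*

## 3 Main Results

**Theorem 3.1.** *There is an absolute constant $c_*$ such that, for every $k$ and every nonempty $\mathcal K\subset\mathcal C^k$, the following are equivalent.*

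1. *$\mathcal K$ is effective.*
2. *$\mathcal K$ is the set of $k$-margins of the minimizers of (1) for some $d\ge k$ and some $f\in\mathbb Q[u_1,\dots,u_d]$.*
3. *Statement 2 holds with $\deg f\le3$ and $d\le c_*k$.*
4. *$\mathcal K$ is the set of folded $k$-margins of the minimizers of a convex quadratic rational polynomial in $d\le c_*k$ variables.*
5. *$\mathcal K$ is the set of folded $k$-margins of the copulas with Spearman matrix $R$, for some rational $d\times d$ matrix $R$ with $d\le c_*k$.*

For instance, given a Gaussian or Clayton copula with rational parameters, there is a cubic polynomial all of whose minimizers have that margin. The bound on $d$ does not depend on how complicated $\mathcal K$ is.

The degree in statement 3 cannot be lowered, and the folding in statements 4 and 5 cannot be dropped. Both the integral of a quadratic polynomial and the Spearman matrix are invariant under the reflection $u\mapsto\mathbf 1-u$. So neither can single out a margin that is not radially symmetric.

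The proof has two halves. We first express every effective set by a congruence system. We then convert congruence systems into linear equations between uniform variables.

**Lemma 3.2.** *Let $U$ be uniform, $I\subset[0,1)$ a finite union of rational intervals, $h:[0,1)\to[0,1)$ piecewise affine and $c,q\ge2$ integers. The following properties are expressible.*

*(a) $X=X'$ on the event $\{U\in I\}$.*

*(b) $X$ has a density at most $c$, and $X'=h(X)$.*

*(c) $X$ and $X'$ have densities at most $c$ that agree on $I$.*

*(d) $X$ has a density at most $c$ and is independent of $\lfloor qU\rfloor$.*

*(e) The variables $X_j$, not necessarily distinct, have densities $p_j\le c$ with $\sum_jc_jp_j(\varphi_j(s))=0$ on $[0,1)$. Here the $c_j$ are rational, and the $\varphi_j$ are increasing rational affine maps of $[0,1)$ into itself.*

*Proof.* (a) We may assume $\theta=\lambda(I)<1$. Put $\chi(w)=(w-\theta)^+/(1-\theta)$ and take new uniform variables $W,W'$. Require
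$$\tfrac12\mathbf 1_I(U)+\tfrac12\mathbf 1_{\{W<\theta\}},\qquad \tfrac12\mathbf 1_I(U)+\tfrac12\mathbf 1_{\{W'<\theta\}},\qquad X-X'+\chi(W)-\chi(W')$$
to be integers. This implies (a). Conversely, let $\xi$ be uniform and independent of $(U,X,X')$. On $\{U\in I\}$ put $W=W'=\theta\xi$. Elsewhere choose $W,W'\ge\theta$ with $\chi(W)=\xi$ and $\chi(W')=(\xi+X-X')\bmod1$.

(b) Take new uniform variables $U',U_0,\dots,U_{c-1}$ and put $J=\lfloor cU'\rfloor$. By (a), we can require $X=U_r$ and $X'=h(U_r)$ on $\{J=r\}$. Then $\mathbb P(X\in B)\le c\lambda(B)$ for every Borel set $B$. Conversely, if $X$ has density $p\le c$, choose $J$ independent of $X$. On $\{J\ne r\}$ give $U_r$ the conditional density $(c-p)/(c-1)$. Then $U_r$ is uniform.

(c) Represent $X=U_J$ and $X'=U'_J$ as in (b), with the same $J$. On $\{J\ne r\}$ require $U_r\mathbf 1_I(U_r)=U'_r\mathbf 1_I(U'_r)$. For Borel $B\subset I$, the quantity
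$$\mathbb P(X\in B,\,J=r)=\lambda(B)-\mathbb P(U_r\in B,\,J\ne r)$$
then equals its primed counterpart, and we sum over $r$. Conversely, the two conditional densities in (b) agree on $I$. They can thus be coupled so that $U_r=U'_r$ whenever one of them lies in $I$.

(d) Use (b) to form $Y=(X+\lfloor qU\rfloor)/q$. Independence holds exactly when $Y$ and $(Y+1/q)\bmod 1$ have the same distribution, and then their density is at most $c$. Apply (c).

(e) Let $a_j$ be the slope of $\varphi_j$. Define $h_j(\varphi_j(s))=s/2$, and $h_j(x)=(1+x)/2$ outside the range of $\varphi_j$. The density of $h_j(X_j)$ has a known bound and equals $2a_jp_j(\varphi_j(s))$ at $s/2$.

Scale the equation so that all $c_j/a_j$ are integers. Form two lists, one for each sign of $c_j$, in which $h_j(X_j)$ occurs $|c_j/a_j|$ times. Pad them with copies of $(1+X_1)/2$ to a common length $q\ge2$. By (d), take $J$ uniform on $q$ values and independent of each $X_j$. By (a), let $Y$ and $Y'$ be the $J$-th entries of the two lists. The equation says precisely that their densities agree on $[0,1/2)$. ∎

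We record two consequences. First, a rational linear equation between variables with prescribed density bounds is expressible. After division by a large integer it is equivalent to a congruence, and (b) applies.

Second, every measurable $g:[0,1)\to[0,1]$ has the form $g(s)=p(s/2)$ with a probability density $p\le2$. Taking multiples and differences, we may introduce auxiliary *functions* with prescribed bounds. Constants are supplied by the uniform density, and inequalities by nonnegative slack functions. So we can express any finite system of *linear relations*
$$\sum_jc_jg_j(\varphi_j(s))=c_0\quad\text{or}\quad\sum_jc_jg_j(\varphi_j(s))\ge c_0$$
between bounded densities and auxiliary functions.

The next lemma is where algorithms enter. Evaluating Diophantine polynomials by products of matrices is a classical device of automata theory, see [14].

**Lemma 3.3.** *Let $O\subset(0,1)$ be the union of the rational open intervals listed by an algorithm. One can compute a finite system of linear relations in $g$ and bounded auxiliary functions which, for $0\le g\le1$, is solvable if and only if $g=0$ on $O$. All its substitutions have the form $s\mapsto(i+s)/b$ with integers $0\le i<b$.*

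*Proof.* Let $D$ consist of the pairs $(n_1,n_2)$ with $n_2\ge1$ for which $[(n_1-1)/n_2,(n_1+1)/n_2]$ lies in a listed interval. Take $P$ from Theorem 2.3 and put
$$F(n,s)=P(n)^2+(n_2s-n_1)^2,\qquad n\in\mathbb N_0^r.$$
If $s\notin O$, then $F(n,s)\ge1$ for all $n$. If $s\in O$ is irrational, Dirichlet's theorem gives pairs with $n_2\to\infty$ and $|n_2s-n_1|<1/n_2$. These eventually lie in $D$, so $\inf_nF(n,s)=0$. Hence $g=0$ on $O$ if and only if
$$g(s)\le F(n,s)\quad\text{for all }n\text{ and almost all }s.\tag{3}$$

The functions $e_1(s)=s$ and $e_2(s)=s^2$ are available. By contraction, they are the only bounded solutions of
$$e_1\!\left(\tfrac{i+s}2\right)=\tfrac{i+e_1(s)}2,\qquad e_2\!\left(\tfrac{i+s}2\right)=\tfrac{i+2ie_1(s)+e_2(s)}4,\qquad i=0,1.$$

Consider the space of polynomials in $n$ of degree at most $\deg_nF$, normed by the largest absolute value of a coefficient. Let $\tau_i$ be the operator replacing $n_i$ by $n_i+1$. Choose a rational $\kappa>0$ with $\kappa\|\tau_i\|\le1$ for all $i$, and put $b=r+1$. We introduce a function $G$ with values in this space and require, coefficient by coefficient,
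$$G(s/b)=F(\cdot,s)-g(s),\qquad G\big((i+s)/b\big)=\kappa\tau_iG(s)\quad(1\le i\le r).$$

Almost every $x$ has a base $b$ expansion consisting of nonzero digits $i_1,\dots,i_l$, then the digit $0$, then the digits of some $s$. The equations say exactly that
$$G(x)=\kappa^l\tau_{i_1}\cdots\tau_{i_l}\big(F(\cdot,s)-g(s)\big),$$
and this function has a known bound. Its constant coefficient is $\kappa^l(F(n,s)-g(s))$, where $n_i$ counts the occurrences of $i$ among $i_1,\dots,i_l$. Requiring the constant coefficient of $G$ to be nonnegative is therefore equivalent to (3). ∎

**Proposition 3.4.** *Let an algorithm list tuples $(\psi_1,\dots,\psi_m)$ of step functions. A system of size $O(m)$ expresses that $X_1,\dots,X_m$ have densities at most $3$ and satisfy $\sum_i\mathbb E\psi_i(X_i)\ge0$ for every listed tuple.*

*Proof. Step 1: one function, without a size bound.* Let $0\le g\le3$, and let $(\psi_n)_{n\ge2}$ be a computable sequence of step functions. (A list is made into such a sequence by inserting zeros.) We express the conditions $\int\psi_ng\ge0$.

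After multiplication by a positive rational, $\psi_n$ takes dyadic values in $(-1,1)$. It is then a finite sum
$$\psi_n=\sum_{j\ge1}2^{-j}\big(\mathbf 1_{E^+_{nj}}-\mathbf 1_{E^-_{nj}}\big),$$
where the $E^\pm_{nj}$ are finite unions of rational intervals. Impose the relations
$$G_1\!\left(\tfrac{1+s}2\right)=g(s),\qquad G_1\!\left(\tfrac s2\right)=G_1(s),$$
$$G_2\!\left(\tfrac{2+s}4\right)=G_1(s),\qquad G_2\!\left(\tfrac{1+s}4\right)=G_2\!\left(\tfrac{3+s}4\right)=0,\qquad G_2\!\left(\tfrac s4\right)=G_2(s).$$
They say that $G_2\big(4^{-n}(2+2^{-j}(1+s))\big)=g(s)$ for all $n,j\ge1$, and that $G_2$ vanishes outside the intervals $B_n=4^{-n}[2,3)$. Put
$$D^\pm=\bigcup_{n\ge2}\bigcup_j4^{-n}\big(2+2^{-j}(1+E^\pm_{nj})\big).$$
Then
$$\int_{B_n\cap D^+}G_2-\int_{B_n\cap D^-}G_2=4^{-n}\int\psi_ng.$$

Up to countable sets, $D^-$ and the complement of $D^+$ are computable unions of rational open intervals. By Lemma 3.3 we can introduce functions $0\le H^\pm\le G_2$ with $H^+=0$ off $D^+$ and $H^-=G_2$ on $D^-$. All the conditions $\int\psi_ng\ge0$ hold if and only if such functions can be chosen with
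$$\int_{B_n}H^+=\int_{B_n}H^-\qquad(n\ge2).\tag{4}$$
For the "only if" part, take $H^-=G_2\mathbf 1_{D^-}$ and let $H^+$ be a suitable multiple of $G_2\mathbf 1_{D^+}$ on each $B_n$.

To express (4), take variables $Y^+,Y^-,Y$ with densities at most $8$ that vanish outside $\bigcup_{n\ge1}B_n$, again by Lemma 3.3. Require that $Y^\pm$ has density $H^\pm$ on $[0,1/4)$, and that $Y^++Y^-=2Y$. The midpoint of a point of $B_n$ and a point of $B_{n'}$ with $n'>n$ lies in $4^{-n}(1,15/8)$, which meets no $B_l$. So $Y^+$ and $Y^-$ lie in the same interval $B_n$, and (4) follows.

Conversely, assume (4). The common mass of $H^\pm$ on $[0,1/4)$ is at most $1/4$. Spread the remaining mass of $Y^\pm$ uniformly on $B_1$. Couple $Y^+$ and $Y^-$ so that they lie in the same $B_n$ and are independent given $n$. Their densities are at most $4$, so their midpoint has density at most $8$.

*Step 2: several functions.* The relations $g(s/2)=g'(s)$ and $g((1+s)/2)=g''(s)$ turn tests on the pair $(g',g'')$ into tests on $g$. Using them $m-1$ times reduces the $m$ densities to one function $g$, at cost $O(m)$.

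*Step 3: the size.* Number all algorithms by $e=1,2,\dots$, and rescale the step functions they list so that $|\psi|\le1/3$. Put $I_e=[2^{-e-1},2^{-e})$ and take a variable $\Theta$ with density at most $3$. Consider the single computable list of tests
$$\int\psi g+\frac{\mathbb P(\Theta\in I_e)}{\lambda(I_e)}\ge0,\qquad e\ge1,\quad\psi\text{ listed by algorithm }e.$$
By Steps 1 and 2, one fixed system expresses all of them. Given an algorithm $e$, add a congruence $\Theta=h_e(U)$, where $h_e$ has two pieces and makes $\Theta$ uniform on $[0,1)\setminus I_e$. The tests of algorithm $e$ become $\int\psi g\ge0$. All other tests hold automatically, because their second term is at least $1$. ∎

**Lemma 3.5.** *Let $\beta:[0,1)\to[0,1)$ be nondecreasing, and suppose that an algorithm approximates $\beta$ uniformly by step functions to any requested accuracy. A system of size $O(1)$ expresses that $X$ is uniform and $X'=\beta(X)$.*

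*Proof.* For $j=1,2$ let $\mu_j$ be the distribution of $(jX+\beta(X))/3$. The map $x\mapsto jx+\beta(x)$ does not decrease distances, so $\mu_j$ has a density at most $3$. Replacing $\beta$ by a step function within $\delta$ changes the distribution function by at most $\delta$. Its values at rational points are therefore computable.

By Proposition 3.4 we can require $Y_j\sim\mu_j$. We add $3Y_2=3Y_1+X$ and $X'=(3Y_1-X)\bmod1$. The choice $Y_j=(jX+\beta(X))/3$ is a solution.

Put $\gamma(x)=(x+\beta(x))/3$, $\Gamma(x)=\int_0^x\gamma$ and $\Gamma^*(y)=\max_{0\le x\le1}(xy-\Gamma(x))$. Consider the nonnegative variable
$$\Gamma(X)+\Gamma^*(Y_1)-XY_1.$$
Squaring $3Y_2=3Y_1+X$ shows that $\mathbb EXY_1$ is determined by $\mu_1$ and $\mu_2$. So this variable has the same expectation in every solution. It vanishes in the solution above, and hence in all of them. Since the convex function $\Gamma$ has derivative $\gamma$ outside a countable set, $Y_1=\gamma(X)$ and $X'=\beta(X)$. ∎

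So far we can test only bounded one dimensional densities, while a copula may be singular. We now add noise that produces bounded densities and cancels identically in the quantities of interest. Because of this cancellation, we never have to enforce that the noise is independent of the data.

**Proposition 3.6.** *For every effective $\mathcal K\subset\mathcal C^k$, a system of size $O(k)$ expresses that the distribution of $(X_1,\dots,X_k)$ belongs to $\mathcal K$.*

*Proof.* Declare the $X_i$ uniform. Fix a computable enumeration $q_1,q_2,\dots$ of the rational points of $[0,1]^k$, and put
$$b_n=(k^2+1)2^{n+1},\qquad\varepsilon_n=(b_1\cdots b_n)^{-1},\qquad v_n(z)=\lfloor z/\varepsilon_n\rfloor\bmod b_n.$$
The $v_n$ are step functions, namely the digits in the expansion $z=\sum_nv_n(z)\varepsilon_n$. The set
$$\Delta=\{z\in[0,1):v_n(z)<b_n-k^2-1\text{ for all }n\}$$
has measure $\prod_{n\ge1}(1-2^{-n-1})\ge1/2$.

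Lemma 3.5 applies to $\beta_i(x)=\sum_n\varepsilon_n\mathbf 1_{\{x>q_{n,i}\}}$. We can therefore form
$$W=\sum_{i=1}^k\beta_i(X_i)=\sum_nw_n\varepsilon_n,\qquad w_n=\#\{i:X_i>q_{n,i}\}.$$
Introduce variables $Z_0,\dots,Z_k$ with densities at most $3$ and $Z_j=(Z_{j-1}+W)\bmod 1$. Require $Z_0\in\Delta$, which is a list of tests as in Proposition 3.4. Since $jw_n\le k^2$, no carries occur, and
$$v_n(Z_j)=v_n(Z_0)+jw_n.$$

The indicator of $w=0$ on $\{0,\dots,k\}$ is a rational polynomial in $w$ of degree $k$. Moreover,
$$r!\,w^r=\sum_{j=0}^r(-1)^{r-j}\binom rj(v+jw)^r$$
identically in $v$ and $w$. Hence there are rational polynomials $P_0,\dots,P_k$ with $\mathbf 1_{\{w_n=0\}}=\sum_jP_j(v_n(Z_j))$. In every solution, the copula $C$ of $(X_1,\dots,X_k)$ thus satisfies
$$C(q_n)=\sum_{j=0}^k\mathbb EP_j\big(v_n(Z_j)\big)\qquad\text{for all }n.\tag{5}$$

Substitute (5) into the inequalities (2) defining $\mathcal K$, and impose the resulting tests by Proposition 3.4. Then $C\in\mathcal K$ in every solution. Conversely, given $C\in\mathcal K$, take $Z_0$ uniform on $\Delta$ and independent of $(X_1,\dots,X_k)$. Every $Z_j$ has density at most $2$, and the tests hold by (5). The total size is $O(k)$. ∎

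We turn to the second half of the proof. A *signed system* consists of finitely many variables that are uniform on $[-1,1]$, homogeneous rational linear equations between them, and equations of the form $|V|=|V'|$.

Equations of the last kind can be eliminated. Wang, Wang and Wang [15] used fourth moments of projections to obtain a contradiction in $\mathbb R^4$. We use the equality case of their argument in $\mathbb R^3$. We also use Archimedes' theorem that every one dimensional orthogonal projection of the uniform distribution on the unit sphere is uniform on $[-1,1]$.

**Lemma 3.7.** *An equation $|V|=|V'|$ can be replaced by linear equations involving twelve new variables. Every solution of the old system extends to the new one in such a way that the new covariances are fixed rational affine functions of the old ones.*

*Proof.* Add variables $Y,Z$, and the ten variables $(3A\pm4B)/5$ for
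$$(A,B)\in\{(V,Y),(V,Z),(V',Y),(V',Z),(Y,Z)\}.$$
All variables have fourth moment $1/5$. Adding the fourth moments of $3A+4B$ and $3A-4B$ gives
$$\tfrac{625}5=\tfrac{81}5+864\,\mathbb EA^2B^2+\tfrac{256}5,$$
so $\mathbb EA^2B^2=1/15$. Thus $V^2+Y^2+Z^2$ has mean $1$ and second moment $3/5+6/15=1$, and it equals $1$. The same holds with $V'$, so $|V|=|V'|$.

Conversely, put $(Y,Z)=\sqrt{1-V^2}\,(\cos\Phi,\sin\Phi)$ with a new independent uniform angle $\Phi$. Both $(V,Y,Z)$ and $(V',Y,Z)$ are uniform on the sphere, so all twelve variables are uniform on $[-1,1]$. Finally, $Y$ and $Z$ are uncorrelated with each other and with all old variables. ∎

**Lemma 3.8.** *Let $h$ be piecewise affine with $m$ pieces. There is a signed system with $O(m)$ variables and equations, containing a variable $V$, in which a fixed rational linear form equals $\operatorname{sgn}(V)h(|V|)$ in every solution. It has a solution in which each variable is $\operatorname{sgn}V$ times a piecewise affine function of $|V|$.*

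*Proof.* Write $V=Sx$ with $x=|V|$. It suffices to represent $V\mathbf 1_{\{x<\theta\}}$ for rational $\theta\in(0,1)$, and $S\mathbf 1_I(x)$ for rational intervals $I\subset[0,1]$ of length less than $1$.

For the first, impose $|V'|=|V|$, $|Y'|=|Y|$, $|W'|=|W|$ and
$$V+V'=\theta(Y+Y'),\qquad W+W'=(1-\theta)(Y-Y').$$
Let $A=\{Y=Y'\}$. On $A$ we have $V=V'=\theta Y$, so $|V|\le\theta$. On its complement we have $V'=-V$ and $W=(1-\theta)Y$, so $|W|\le1-\theta$. Thus $\mathbb P(A)\le\theta$ and $\mathbb P(A^c)\le1-\theta$. It follows that $A=\{x<\theta\}$ and $(V+V')/2=V\mathbf 1_{\{x<\theta\}}$. A solution of the required form is
$$V'=V,\quad Y=Y'=\frac{Sx}\theta,\quad W=-W'=S(x+1-\theta)\qquad\text{if }x<\theta,$$
$$V'=-V,\quad Y=-Y'=\frac{S(x-\theta)}{1-\theta},\quad W=W'=S(x-\theta)\qquad\text{if }x\ge\theta.$$

For the second, choose a rational $\eta\ne0$ with $I+2\eta\subset[0,1]$. Put $V_0=V$ and add variables $V_1,V_2$. By the first part, the truncations $y_j=V_j\mathbf 1_{I+j\eta}(|V_j|)$ are linear forms. Impose
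$$y_0+y_2=2y_1.$$
The choice $V_j=S\cdot((x+j\eta)\bmod1)$ gives a solution of the required form.

In any solution, $\mathbb E|y_j|$ is affine in $j$, so $\mathbb E|y_0|+\mathbb E|y_2|=\mathbb E|y_0+y_2|$. Hence $y_0y_2\ge0$ and $|y_0|+|y_2|=2|y_1|$. The event $\{y_1\ne0\}$ is then the union of $\{y_0\ne0\}$ and $\{y_2\ne0\}$. All three events have probability $\lambda(I)$, so they coincide.

Conditionally on this event, the variables $z_j=|y_j|-j\eta$ are uniform on $I$ and satisfy $z_0+z_2=2z_1$. Therefore
$$\mathbb E(z_0-z_2)^2=2\mathbb Ez_0^2+2\mathbb Ez_2^2-4\mathbb Ez_1^2=0.$$
We conclude that $(y_2-y_0)/(2\eta)=S\mathbf 1_I(x)$. ∎

One difficulty remains: a single covariance matrix has to serve all members of $\mathcal K$. We achieve this by masking partial sums, a standard randomization device in cryptography (cf. [9]).

**Proposition 3.9.** *Consider a solvable congruence system of size $\sigma$ in which $U_1,\dots,U_k$ are declared uniform, and let $\mathcal K$ be the set of their copulas in solutions. There are $d=O(\sigma)$, a rational subspace $L\subset\mathbb R^d$ and a rational matrix $R$ with the following properties.*

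*(a) If $V\in L$ has components uniform on $[-1,1]$, then the copula of $(|V_1|,\dots,|V_k|)$ lies in $\mathcal K$.*

*(b) Every member of $\mathcal K$ arises in this way from some $V$ with $3\,\mathbb EVV^\top=R$.*

*Proof.* Every $[0,1)$-valued variable $X$ is congruent to a difference $U-U'$ of uniform variables: take $U'$ independent of $X$ and $U=(X+U')\bmod1$. So we may assume that all variables are declared uniform. Reducing terms modulo $1$, each congruence reads
$$h_1(U_{i_1})+\dots+h_r(U_{i_r})\in\mathbb Z,\qquad0\le h_l<1.$$
Put $\theta_l=\int h_l$. With new uniform variables $T_1,\dots,T_r,W_1,\dots,W_r$ and $T_0=T_r$, replace the congruence by the real equations
$$T_l=T_{l-1}+h_l(U_{i_l})-\mathbf 1_{\{W_l<\theta_l\}},\qquad l=1,\dots,r.\tag{6}$$
Their sum gives back the congruence.

Conversely, start from any solution of the original system. Take $T_0$ uniform and independent of it, and put $T_l=(T_{l-1}+h_l(U_{i_l}))\bmod1$. Then $T_r=T_0$, and each $T_{l-1}$ is uniform and independent of the original variables. In particular, the $l$-th addition has a carry with probability $\theta_l$. With a new independent uniform $\xi_l$, put $W_l=\theta_l\xi_l$ if there is a carry and $W_l=\theta_l+(1-\theta_l)\xi_l$ otherwise. This solves (6).

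The four variables in (6) are now a fixed function of the three independent uniform variables $U_{i_l},T_{l-1},\xi_l$. This function is rational affine on each of finitely many rational polytopes. In particular, *their joint distribution does not depend on the solution we started from*.

We now build a signed system out of blocks. Each uniform variable gets a block with one signed variable, whose absolute value represents it. Those for $U_1,\dots,U_k$ are $V_1,\dots,V_k$. Each equation (6) gets a block containing:

- four signed variables, tied in absolute value to the representatives of the four variables in (6);
- the systems of Lemma 3.8 for their signs and for the four functions in (6);
- linear equations stating that the four signs agree and that (6), multiplied by this sign, holds.

In every solution, the absolute values of the representatives solve all equations (6).

Conversely, take a solution of (6) as constructed above and give each block its own independent fair sign. Fill in the auxiliary variables as in Lemma 3.8. Variables from different blocks are uncorrelated. Within a block, each covariance is a sum of integrals of rational quadratic polynomials over rational polytopes. It is thus rational and independent of the original solution.

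Finally, eliminate the $O(\sigma)$ equations between absolute values by Lemma 3.7. The remaining linear equations define $L$, and three times the common covariance matrix is $R$. ∎

*Proof of Theorem 3.1.* Let $\mathcal K$ be effective. Propositions 3.6 and 3.9 give $L$ and $R$ in dimension $O(k)$. Let $Q$ be the sum of the squares of rational linear forms defining $L$.

The minimum of (1) for the integrand $Q(2w-\mathbf 1)$ is $0$. Its minimizers are the copulas under which $2w-\mathbf 1\in L$, which proves statement 4. The integral of $Q(2w-\mathbf 1)$ depends only on the Spearman matrix. It therefore vanishes for every copula with Spearman matrix $R$, which proves statement 5.

For statement 3, put $k$ new coordinates in front and let
$$f(u,w)=Q(2w-\mathbf 1)-\sum_{i=1}^ku_i(2w_i-1)^2.$$
For $u,x\ge0$ we have $ux^2\le(u^3+2x^3)/3$, with equality only if $u=x$. Hence $\int f\,dC\ge-k/4$. Equality holds exactly when $2w-\mathbf 1\in L$ and $u_i=|2w_i-1|$ for $i\le k$. This proves statement 3 and thus statement 2.

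For the converse implications, note that statements 2 to 5 all describe $\mathcal K$ as the set of margins, or folded margins, of a set
$$\mathcal D=\Big\{C\in\mathcal C^d:\int f_j\,dC\le r_j,\ j=1,\dots,m\Big\}$$
with rational polynomials $f_j$. Compute rational step functions $f_{j,n}$ on the grid of mesh $1/n$ with $f_j-\Lambda/n\le f_{j,n}\le f_j$, where $\Lambda$ is known. Each $r_j$ is rational or equals the minimum (1) for $f_j$. By Theorem 2.5, we can compute rationals $r_{j,n}\ge r_j$ that converge to $r_j$.

Consider an inequality (2) for the margin or folded margin. For all multiples $n$ of a suitable integer, its left side is a rational linear function of the masses $C(I_i)$. Minimizing it subject to $\int f_{j,n}\,dC\le r_{j,n}$ is a rational linear program, by Theorem 2.5. Run through all inequalities and all such $n$, and print the inequality whenever this minimum is at least $a_0$.

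Every printed inequality holds on $\mathcal K$. If an inequality is never printed, the optimal copulas of its programs have a limit point in $\mathcal D$ at which the left side is at most $a_0$. So every inequality that holds strictly on $\mathcal K$ is printed. As $\mathcal K$ is compact and convex, the printed list defines it. ∎

The last argument applies to any continuous $f$ that can be approximated uniformly by an algorithm. Thus the minimizers of every such integrand on $[0,1]^k$ are exactly the $k$-margins of the minimizers of one cubic polynomial.

The constant $c_*$ comes from a universal Diophantine equation and is large. If the degree is unrestricted, the mechanism of Lemma 3.3 already works in dimension three, where the assignment problem first differs from its relaxation.

**Theorem 3.10.** *(a) No algorithm decides, for a nonnegative $f\in\mathbb Q[x_1,x_2,x_3]$, whether $\min_{C\in\mathcal C^3}\int f\,dC=0$.*

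*(b) For some $f\in\mathbb Q[x_1,x_2,x_3]$, no minimizing copula is computable.*

By [13, Theorem 3.2], the optimizers of the assignment problems converge to a minimizer along a subsequence. By (b), it can be impossible to select such a subsequence with a computable error bound.

*Proof.* We convert a finite system of linear relations, with substitutions as in Lemma 3.3, into a polynomial.

*Normal form.* Add slack functions, give names to the substituted functions, and apply one affine change of values so that all unknowns range over $[0,1]$. Call $g$ and $1-g$ the two *literals* of an unknown $g$. After clearing denominators, every equation has one of two types:

- (A) a sum of literals, with repetitions allowed, equals an integer;
- (B) $g((i+s)/b)=g_i(s)$ for $i=0,\dots,b-1$.

We merge these into a single equation. An *edge* $e$ is a function $g_e$ together with an interval $J_e=[t_e,t_e+l_e)$ with integer endpoints. It contributes $l_e^{-1}g_e((t-t_e)/l_e)$ at $t\in J_e$.

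An equation (A) gets its own unit interval, on which we place its literals. An equation (B) gets its own interval of length $b$. We place $b$ copies of $g$ on the whole of it, and $1-g_i$ on its $i$-th unit subinterval. Then (B) says that the contributions add up to $1$.

On a second interval of its own, write each equation again with every literal replaced by the opposite one and the right side adjusted accordingly. The edges now come in pairs of opposite literals. Let the intervals tile $[0,T)$. Finally, add edges with $g_e=1$ on unit intervals, raising all right sides to a common integer $H$. The system is now equivalent to
$$\sum_{e:\,t\in J_e}l_e^{-1}g_e\big((t-t_e)/l_e\big)=H\qquad\text{on }[0,T).\tag{7}$$
Let $N$ be the number of pairs plus the number of constant edges. Before the constants are added, the right sides of an equation and of its copy together integrate to its number of pairs. Hence $N=HT$.

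*The polynomial.* Put $\delta=1/(4T(N+1))$ and $a_\nu=2T\nu\delta$, and consider the cells $A_\nu=[a_\nu,a_\nu+\delta)$ for $\nu=1,\dots,N$. Each edge receives a cell $\nu(e)$ on the first axis and a cell $\nu'(e)$ on the second, as follows.

- A constant edge has its own cell on each axis.
- On the first axis, each pair has its own cell.
- On the second axis, order the pairs belonging to an unknown $g$ cyclically. The edge $1-g$ of each pair shares a cell with the edge $g$ of the next pair only.

The edge $e$ defines the line
$$s\mapsto\Big(a_{\nu(e)}+\delta s,\ a_{\nu'(e)}+\delta s,\ \frac{t_e+l_es}T\Big),\qquad s\in\mathbb R.$$
These lines are distinct. Inside the cube we have $|s|\le T$. So there the first two coordinates stay in $(0,1/2)$ and meet no cells other than those of $e$.

We add *filling lines*, namely the lines through the increasing diagonals of the boxes $E\times E'\times[0,1]$. Here $(E,E')$ runs through the pairs
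$$(F,\,F+\tfrac12),\qquad(F+\tfrac12,\,F),\qquad(A_\nu+\tfrac12,\,A_\nu+\tfrac12),$$
where $F$ is any component of $[0,1/2)\setminus\bigcup_\nu A_\nu$. Each filling line meets the cube only in its diagonal. Let $f$ be the product of the squared distances to all edge lines and filling lines. This is a nonnegative rational polynomial.

Suppose that $\int f\,dC=0$, so that $C$ is concentrated on the lines. Almost every value above $1/2$ of the first or second coordinate is taken on just one line. Therefore each filling line carries mass $\lambda(E)$, spread uniformly. The filling lines exhaust the first two margins outside the cells, and they contribute the constant density $1-N\delta$ to the third.

Consequently, the line of $e$ carries a measure $\delta g_e(s)\,ds$ on $0\le s<1$, for some function $0\le g_e\le1$. Uniformity of the first two margins says that the functions in each cell add up to $1$. By the choice of cells, this means that the $g_e$ are the prescribed literals of functions with values in $[0,1]$, and that constant edges have $g_e=1$. Uniformity of the third margin is then (7), because $N=HT$.

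Conversely, every solution of (7) defines a copula in this way. Thus the copulas with $\int f\,dC=0$ correspond exactly to the solutions of the system.

*Conclusion.* For (a), let $O=(0,1)$ if a given Turing machine halts, and $O=\emptyset$ otherwise. Add the equation $g=1$ to the system of Lemma 3.3. The resulting minimum is $0$ if and only if the machine does not halt.

For (b), take disjoint computably enumerable sets $N_0,N_1\subset\mathbb N$ that no computable set separates. Put $I_n=(2^{-n-1},2^{-n})$. Using Lemma 3.3 for $g$ and for $1-g$, require $0\le g\le1$, and $g=j$ on $I_n$ for $n\in N_j$, $j=0,1$. This system is solvable, so the minimum is $0$.

For an edge $e$ with literal $g$, the mean of $g$ on $I_n$ is a known rational affine function of the mass of the box
$$(a_{\nu(e)}+\delta I_n)\times[0,1]\times T^{-1}J_e.$$
A computable minimizer would let us approximate these means within $1/3$. Comparing the approximations with $1/2$ would separate $N_0$ from $N_1$. ∎

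## 4 Application to Dependence Measures

Vanishing rank correlations between $k$ variables do not make them independent. Their rank correlations together with those of $O(k)$ further variables can do so, and here no folding is needed.

**Corollary 4.1.** *For every $k$ there is a rational Spearman matrix $R$ of size $O(k)$ such that the $k$-margin of every copula with Spearman matrix $R$ is the independence copula.*

*Proof.* Let $U_0$ be uniform. For $i=1,\dots,k$, let $U_i$ be formed from the binary digits of $U_0$ in positions $i,i+k,i+2k,\dots$. Then $U_1,\dots,U_k$ are independent, and the copula of $(U_0,\dots,U_k)$ is computable. Apply Propositions 3.6 and 3.9 to this one copula.

Before the final use of Lemma 3.7, add one more block. It contains variables $V'_0,\dots,V'_k$ with $|V'_i|=U_i$ and a common sign $S$, enforced by Lemma 3.8. It also contains the variables
$$A_i=2V'_i-S=S(2U_i-1),\qquad i=1,\dots,k.\tag{8}$$
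In every solution $V'_0$ is uniform on $[-1,1]$. Hence $S$ is independent of $U_0$, and therefore of $(U_1,\dots,U_k)$. So $A_1,\dots,A_k$ are independent, and we list them first.

A solution is obtained by giving the new block its own independent sign. In Lemma 3.8 we use the two halves of $[0,1]$ and $\eta=\pm1/4$. The covariances in the new block then have the form $\mathbb Eh(U_i)h'(U_j)$, where $h$ and $h'$ are piecewise affine with dyadic breakpoints. After conditioning on finitely many digits, they reduce to rational geometric series. So the Spearman matrix $R$ of this solution is rational. As in the proof of Theorem 3.1, it forces all linear equations of the system. ∎

Theorem 3.1 also shows which regions of rank correlations can occur. Write $\mathcal S_d$ for the compact convex set of all $d\times d$ Spearman matrices.

**Corollary 4.2.** *Let $K\subset[-1,1]^m$ be nonempty and defined by a computable list of rational linear inequalities. For some $d=O(m)$, the set $K$ is the image of an exposed face of $\mathcal S_d$ under $R\mapsto(R_{12},R_{34},\dots,R_{2m-1,2m})$.*

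*Proof.* Let $\mathcal K$ consist of the $2m$-copulas with $(\rho_{12},\dots,\rho_{2m-1,2m})\in K$. For a bivariate copula, $\rho=12\int C\,d\lambda^2-3$. Since copulas are Lipschitz, Riemann sums approximate this with a known error. Hence $\mathcal K$ is effective.

Apply Propositions 3.6 and 3.9, and add a block with a common sign and the variables (8) for $i\le2m$, listed first. Since $A_iA_j=(2U_i-1)(2U_j-1)$, the $A_i$ have the same Spearman matrix as the $U_i$. The expected sum of squares of the defining linear forms is a nonnegative linear functional on $\mathcal S_d$. Its zero set is the required face. ∎

For example, take the subset $K$ of $[-1,1]^2$ given by $t_2\ge2t_1/n-1/n^2$ for all $n\ge1$. It has infinitely many edges. Exposed faces and projections of semialgebraic sets are semialgebraic, so $\mathcal S_d$ is not semialgebraic for large $d$. The description by positive semidefiniteness, valid for $d\le9$, therefore cannot be repaired in general by finitely many polynomial inequalities.

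The matrices constructed here are singular. We do not know whether $R$ in Theorem 3.1 can be chosen positive definite, nor whether Theorem 3.10 has an analogue for $d=2$.
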